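\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{result}{Result}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sgn}{sgn}

\title{$q$-means by simpler means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An iteration of Lloyd's algorithm for $k$-means assigns each of $n$ vectors in $\R^d$ to its nearest centroid and then replaces every centroid by the mean of its cluster. Cornelissen, Doriguello, Luongo, and Tang proved classical and quantum upper and lower bounds on the query complexity of an approximate iteration. We give a simpler proof of their theorem, covering its four upper bounds and both lower bounds. The upper bounds use a single primitive, mean estimation. One bounded random vector encodes the distances from a point to all the centroids, so neither quantum minimum finding nor its variable-time version is needed. The lower bounds are proved directly from a matrix of repeated random signs, without approximate-counting bounds or a direct-sum argument.
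\end{abstract}

\section{Introduction}

The $k$-means problem asks for $k$ centroids that minimise the total squared distance from the columns of a data matrix $V=[v_1,\dots,v_n]\in\R^{d\times n}$ to their nearest centroids. The usual heuristic is Lloyd's algorithm~\cite{lloyd}, each iteration of which reads all of $V$. To obtain a quantum algorithm that reads much less, Kerenidis, Landman, Luongo, and Prakash~\cite{kllp} allowed errors in both steps of an iteration. Starting from centroids $C=[c_1,\dots,c_k]\in\R^{d\times k}$, an iteration of \emph{$(\eps,\tau)$-$k$-means} does the following:
\begin{enumerate}
\item It implicitly chooses a labelling $\ell:[n]\to[k]$ in which every label is \emph{valid}, meaning that $\|v_i-c_{\ell(i)}\|^2\le\min_j\|v_i-c_j\|^2+\tau$.
\item It outputs $c'_1,\dots,c'_k$ with $\|c'_j-\mu_j\|\le\eps$ for all $j$, where $\mu_j=|\cC_j|^{-1}\sum_{i\in\cC_j}v_i$ is the mean of the cluster $\cC_j=\ell^{-1}(j)$.
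\end{enumerate}
Their algorithm, $q$-means, takes time polylogarithmic in $n$ when the clusters are \emph{balanced}, that is, when $|\cC_j|=\Omega(n/k)$ for all $j$. Cornelissen, Doriguello, Luongo, and Tang~\cite{cdlt} later improved it, found classical algorithms with the same dependence on $n$, and proved lower bounds in both models.

\subsection{Our results}

We reprove the main theorem of~\cite{cdlt}. With $\|V\|$ denoting the spectral norm, write
\[
\sigma=\frac{\|V\|_F}{\sqrt n},\qquad s=\frac{\|V\|}{\sqrt n},\qquad a_2=\frac1n\sum_i\|v_i\|,\qquad a_1=\frac1n\sum_i\|v_i\|_1,\qquad R=\max_i\|v_i\|.
\]

\begin{result}[{\cite[Result 1]{cdlt}}]\label{res:main}
Let $\eps,\tau>0$ and $\delta\in(0,1)$, and suppose that the clusters are balanced. Given sampling access or quantum access to $V$, respectively, an iteration of $(\eps,\tau)$-$k$-means can be performed with probability $1-\delta$ using the following numbers of queries:
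\begin{align*}
\textbf{Classical:}\quad&\tO\left(\min\left\{\frac{\sigma^2k^2d}{\eps^2},\ (\sigma^2+a_1^2)\frac{\sigma^2R^2k^3}{\eps^2\tau^2}\right\}\right),\\
\textbf{Quantum:}\quad&\tO\left(\min\left\{\frac{\sigma k^{3/2}d}{\eps}(\sqrt k+\sqrt d),\ (\sqrt k\,\sigma+\sqrt d\,a_1)\frac{\sigma Rk^{3/2}}{\eps\tau}\right\}\right).
\end{align*}
Conversely, even when the clusters are given, approximating all their means within $\eps$ takes the following numbers of queries to the entries and column norms of $V$:
\[
\textbf{Classical:}\quad\Omega\left(\min\left\{\frac{\sigma^2kd}{\eps^2},\,nd\right\}\right),\qquad
\textbf{Quantum:}\quad\Omega\left(\min\left\{\frac{\sigma kd}{\eps},\,nd\right\}\right).
\]
\end{result}

Three conventions are implicit in this statement and in its original proof. First, the terms containing $\tau$ assume $\|C\|_F=O(\sqrt k\,\sigma)$. This holds whenever $C$ comes from a previous iteration with $\eps\le\sigma$, which is the hypothesis of the approximate assignment lemmas in~\cite{cdlt}. Second, those terms assume $\tau=O(\sqrt k\,\sigma R)$, so that each sampled point is charged at least a constant. Our theorems also give bounds for all other $C$ and $\tau$. Third, the lower bounds need $\eps$ not to be too large. We prove them for $\eps\le\sigma/8$, which contains the range of the original argument, and treat larger $\eps$ in Remark~\ref{rem:range}.

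\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|c|c|c|}
\hline
Errors & Classical queries (Theorem~\ref{thm:classical}) & Quantum queries (Theorem~\ref{thm:quantum})\\ \hline\hline
$(\eps,0)$ & $\tO\big((s^2+a_2^2)\,k^2d/\eps^2\big)$ & $\tO\big((\sqrt k\,s+\sqrt d\,a_2)\,kd/\eps\big)$\\ \hline
$(\eps,\tau)$ & $\tO\big((s^2+a_1^2)\,k^2M^2/\eps^2\big)$ & $\tO\big((\sqrt k\,s+\sqrt d\,a_1)\,kM/\eps\big)$\\ \hline
\end{tabular}

\bigskip
\begin{tabular}{|l|p{6.3cm}|p{4.3cm}|}
\hline
Part & Tools in~\cite{cdlt} & Tools here\\ \hline\hline
Classical & Median-of-means, Chernoff's bound, Freedman's martingale inequality & Median-of-means\\ \hline
Quantum & Multivariate mean estimation, amplitude estimation, minimum finding~\cite{dh}, variable-time minimum finding~\cite{ambainis} & Multivariate mean estimation\\ \hline
Lower bounds & Approximate-counting bounds~\cite{nw}, added over $\Theta(kd)$ instances & Parseval's identity, the size of the middle binomial coefficient\\ \hline
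\end{tabular}
\caption{The upper bounds proved here, with $M=1+4R\|C\|_F/\tau$, and the tools behind the two proofs.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} lists our upper bounds. They imply those of Result~\ref{res:main}, because $s,a_2\le\sigma$ and the conventions give $M=O(\sqrt k\,\sigma R/\tau)$. They also imply the finer query bounds of~\cite[Table 1]{cdlt}, with a factor $\sqrt k$ to spare in the quantum bound for $\tau=0$. Result~\ref{res:main} concerns queries only, and running times are discussed in Remark~\ref{rem:time}.

Two observations account for most of the simplification.

\emph{Assigning a point to a cluster is itself mean estimation.} The original proof estimates each distance $\|v_i-c_j\|$ separately and then searches for the smallest, using subroutines of unequal cost. However, the vector $C^\top v_i$ of all $k$ inner products is the mean of a random vector of norm at most $R\|C\|_F$. The estimator that updates the centroids can therefore estimate all the distances at once, at the query cost of that search.

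\emph{Repeating columns reduces the lower bounds to reading most of a string.} We fill each cluster with copies of $r$ random sign vectors. We choose $r$ so small that accuracy $\eps$ forces the algorithm to query a constant fraction of all the signs. This can be checked on one random coordinate of one random cluster, so no hardness has to be added over separate instances.

We also supply a step that is not argued in~\cite{cdlt}. For $\tau>0$ a point may have several valid labels, and a randomised routine need not return the same one twice, whereas the output must refer to a single partition. We resolve this by caching the labels, which can be done even in superposition (Lemma~\ref{lem:cache}).

\subsection{Related work and future directions}

From~\cite{cdlt} we keep the plan of dividing an estimated cluster sum by an estimated cluster size, the two distributions used to sample the sums, and the use of the quantum mean estimator of Cornelissen, Hamoudi, and Jerbi~\cite{chj}. Holding the centroids in fixed registers, which saves the factor $\sqrt k$ in queries, is mentioned in a remark there. The closest earlier simplification is by Chen et al.~\cite{chen}. They obtain the classical bound of Result~\ref{res:main} for exact labels from uniform sampling, a second-moment computation, and a median trick, with a parameter that can be much smaller than $\sigma$. Our argument for that case is of the same kind. Their quantum algorithm uses exact labels and has a bound incomparable with Result~\ref{res:main}.

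Our other ingredients also have precedents. Sampling a matrix product follows Drineas, Kannan, and Mahoney~\cite{dkm}, and averaging two sampling distributions for this purpose appears in Chia et al.~\cite{chia}. Apers and Gribling~\cite{ag} and Apers, Cornelissen, and Wang~\cite{acw} apply the estimator of~\cite{chj} to matrix products. The quantum cache is Zhandry's recording technique~\cite{zhandry}, in the form given by Hamoudi and Magniez~\cite{hm}. The inequality behind the quantum lower bound is due to Shi~\cite{shi} and rests on the polynomial method~\cite{bbcmw}. We prove what we need of these techniques.

Two questions are left open here. One is to close the gaps in $k$ and $d$ between the upper and lower bounds. The other is to implement the quantum cache with few gates and little memory.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $e_j$ for a standard basis vector. The notation $\tO(\cdot)$ suppresses factors polylogarithmic in $k,d,\sigma,1/\eps,1/\tau,1/\delta$, but none in $n$. Note that $s,a_2\le\sigma$ and $a_1\le\sqrt d\,\sigma$.

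We use one classical and one quantum estimator, both of which are also black boxes in~\cite{cdlt}. Applying either of them is called \emph{estimating $\E X$ at resolution $m$}. In both facts, $X:\Omega\to\R^N$ is a random vector on a finite probability space $(\Omega,P)$ with a known bound $\|X\|\le B$, and $m\ge1$ and $\delta\in(0,1)$.

\begin{fact}[Median-of-means]\label{fact:classical}
From $O(m^2\log\frac{2N}{\delta})$ independent samples of $X$ one can compute $\tilde x$ such that, with probability at least $1-\delta$, we have $|\tilde x_t-\E X_t|\le\sqrt{\E X_t^2}/m$ for all $t\in[N]$. In that case $\|\tilde x-\E X\|\le B/m$.
\end{fact}

Indeed, by Chebyshev's inequality, the average of $\lceil4m^2\rceil$ samples meets the bound in a given coordinate with probability at least $3/4$. One then takes the coordinatewise median of $O(\log\frac{2N}{\delta})$ such averages.

\begin{fact}[Quantum mean estimation {\cite[Theorem 3.3]{chj}}]\label{fact:quantum}
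There is a quantum algorithm that uses the unitaries $|0\rangle\mapsto\sum_\omega\sqrt{P(\omega)}\,|\omega\rangle$ and $|\omega\rangle|0\rangle\mapsto|\omega\rangle|X(\omega)\rangle$ at most $m\polylog(m,N,1/\delta)$ times and, with probability at least $1-\delta$, outputs $\tilde x$ with $\|\tilde x-\E X\|_\infty\le B/m$.
\end{fact}

\subsection{Computational models}

We work in the access models of~\cite{cdlt}.

\begin{definition}[Sampling access]\label{def:classical}
One classical query reads an entry $V_{li}$, reads a norm $\|v_i\|$, or draws one of the following: an index $i$ with probability $\|v_i\|/(na_2)$; a pair $(i,l)$ with probability $|V_{li}|/(na_1)$; or, for a given $i$ with $v_i\neq0$, an index $l$ with probability $V_{li}^2/\|v_i\|^2$.
\end{definition}

\begin{definition}[Quantum access]
One quantum query reads an entry or a column norm in superposition, or prepares one of the states
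\[
\sum_i\sqrt{\frac{\|v_i\|}{na_2}}\,|i\rangle,\qquad\sum_{i,l}\sqrt{\frac{|V_{li}|}{na_1}}\,|i,l\rangle,\qquad\sum_l\frac{V_{li}}{\|v_i\|}\,|l\rangle\quad\text{(the last controlled on $|i\rangle$)}.
\]
\end{definition}

As usual, unitaries may be inverted and controlled, and arithmetic is exact. Two entry queries remove the signs from the third state, so all three distributions of Definition~\ref{def:classical} can be used in Fact~\ref{fact:quantum}. As in~\cite{cdlt}, the norms of $V$ that set the sample sizes are known. The centroids $C$ are classical data held by the algorithm, so computing with them takes no queries.

An \emph{assignment routine with error $\gamma$} takes $i\in[n]$ and returns a label that is valid for $i$ with probability at least $1-\gamma$. It defines a random valid labelling $\ell^*$: independently for each $i$, draw $\ell^*(i)$ from the routine's output distribution conditioned on validity. The clusters of an iteration are those of $\ell^*$. For $\tau=0$ we take the nearest centroid and break ties by index, so $\ell^*$ is deterministic.

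We write the balance hypothesis as $|\cC_j|\ge\rho n$ for a known $\rho=\Omega(1/k)$. When $\ell^*$ is random, the failure event whose probability we bound is that $\ell^*$ is balanced and some $\|c_j'-\mu_j\|$ exceeds $\eps$. Balanced clusters satisfy
\begin{equation}\label{eq:means}
\|\mu_j\|\le\frac{\|V\|}{\sqrt{|\cC_j|}}\le\frac{s}{\sqrt\rho},\qquad\qquad\sum_j\|\mu_j\|^2\le\sum_j\frac1{|\cC_j|}\sum_{i\in\cC_j}\|v_i\|^2\le\frac{\sigma^2}{\rho}.
\end{equation}
By the second inequality, the new centroid matrix has Frobenius norm at most $\sigma/\sqrt\rho+\sqrt k\,\eps$. This justifies the first convention after Result~\ref{res:main}.

\section{Classical algorithms}

Fix a labelling $\ell$, and put $p_j=|\cC_j|/n$ and $S_j=\frac1n\sum_{i\in\cC_j}v_i$, so that $\mu_j=S_j/p_j$. We draw a pair $(I,Y)\in[n]\times\R^d$ in one of two ways:
\begin{itemize}
\item \emph{Column sampling}, with $a=a_2$: draw $I$ with probability $\|v_I\|/(na)$ and set $Y=av_I/\|v_I\|$. This takes $O(d)$ queries.
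\item \emph{Entry sampling}, with $a=a_1$: draw $(I,L)$ with probability $|V_{LI}|/(na)$ and set $Y=a\sgn(V_{LI})e_L$. This takes $O(1)$ queries.
\end{itemize}
In both cases $\|Y\|=a$ and $\E[Y\mathbf 1_{I=i}]=v_i/n$. Hence, with $J$ uniform in $[n]$,
\[
(p_1,\dots,p_k)=\E\big[e_{\ell(J)}\big],\qquad(S_1,\dots,S_k)=\E\big[e_{\ell(I)}\otimes Y\big].
\]
All four upper bounds come from estimating these two means, as in Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{One iteration of $(\eps,\tau)$-$k$-means, classical or quantum}\label{alg:main}
\begin{algorithmic}[1]
\Require Access to $V$ and to a labelling $\ell$, resolutions $m_1,m_2$.
\State If $\eps\ge s/\sqrt\rho$, return $c'_1=\dots=c'_k=0$.
\State Use column sampling if $\tau=0$ and entry sampling if $\tau>0$.
\State Estimate $\E[e_{\ell(J)}]$ at resolution $m_1$, with failure probability $\delta/3$, to get $(\tilde p_j)_{j\in[k]}$.
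\State Estimate $\E[e_{\ell(I)}\otimes Y]$ at resolution $m_2$, with failure probability $\delta/3$, to get $(\tilde S_j)_{j\in[k]}$.
\State Return $c'_j=\tilde S_j/\tilde p_j$ for each $j\in[k]$ (or $0$ if $\tilde p_j=0$).
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Classical $(\eps,\tau)$-$k$-means]\label{thm:classical}
With sampling access to $V$ and balanced clusters, an iteration of $(\eps,\tau)$-$k$-means can be performed with probability $1-\delta$ using
\[
\tO\left((s^2+a_2^2)\frac{k^2d}{\eps^2}\right)\text{ queries if }\tau=0,\qquad
\tO\left((s^2+a_1^2)\frac{k^2M^2}{\eps^2}\right)\text{ queries if }\tau>0,
\]
where $M=1+4R\|C\|_F/\tau$.
\end{theorem}

\begin{proof}
First we bound the error for a fixed balanced labelling. If Algorithm~\ref{alg:main} stops in its first line, it is correct by~\eqref{eq:means}. Otherwise $\theta:=\eps\sqrt\rho/(4s)<1/4$, and it suffices that
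\begin{equation}\label{eq:goal}
|\tilde p_j-p_j|\le\theta p_j\qquad\text{and}\qquad\|\tilde S_j-S_j\|\le\eps\rho/2\qquad\text{for all }j.
\end{equation}
Indeed, $\rho\le p_j$, and $\theta\|\mu_j\|\le\eps/4$ by~\eqref{eq:means}, so~\eqref{eq:goal} gives
\[
\|c'_j-\mu_j\|=\frac{\|\tilde S_j-S_j+(p_j-\tilde p_j)\mu_j\|}{\tilde p_j}\le\frac{\eps p_j/2+\eps p_j/4}{3p_j/4}=\eps.
\]
Take $m_1=1/(\theta\sqrt\rho)$ and $m_2=\lceil2a/(\eps\rho)\rceil$. With probability $1-2\delta/3$, Fact~\ref{fact:classical} bounds the two errors by $\sqrt{p_j}/m_1\le\theta p_j$ and $a/m_2\le\eps\rho/2$, which is~\eqref{eq:goal}.

Next we count queries. The number of samples is $q=\tO(m_1^2+m_2^2)=\tO((s^2+a^2)k^2/\eps^2)$. For $\tau=0$, we label a sampled point by reading it, so each sample takes $O(d)$ queries. For $\tau>0$, we run the routine of Lemma~\ref{lem:classical} below with $\gamma=\delta/(3q)$ the first time a point is sampled, and store its answer. Each sample then takes $\tO(M^2)$ queries. The stored labels can be coupled with $\ell^*$ so that they agree with it whenever they are valid. The run therefore coincides with a run on $\ell^*$, except with probability at most $q\gamma=\delta/3$.
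\end{proof}

\begin{lemma}[Classical cluster assignment]\label{lem:classical}
For $\tau>0$ and $\gamma\in(0,1)$, there is an assignment routine with error $\gamma$ that makes $O(M^2\log\frac{2k}{\gamma})$ classical queries.
\end{lemma}

\begin{proof}
Since $\|v_i-c_j\|^2=\|v_i\|^2+\|c_j\|^2-2(C^\top v_i)_j$, it is enough to find $w\in\R^k$ with $\|w-C^\top v_i\|_\infty\le\tau/4$. Every squared distance is then known within $\tau/2$, so any $j$ minimising $\|c_j\|^2-2w_j$ is valid.

If $v_i=0$ or $C=0$, take $w=0$. Otherwise let $g_1,\dots,g_d\in\R^k$ be the rows of $C$. Draw $l\in[d]$ with probability
\begin{equation}\label{eq:mixture}
P(l)=\frac12\left(\frac{V_{li}^2}{\|v_i\|^2}+\frac{\|g_l\|^2}{\|C\|_F^2}\right)\ \ge\ \frac{|V_{li}|\,\|g_l\|}{\|v_i\|\,\|C\|_F},\qquad\text{and set}\qquad X=\frac{V_{li}\,g_l}{P(l)}.
\end{equation}
Then $\E X=\sum_lV_{li}g_l=C^\top v_i$, and the inequality in~\eqref{eq:mixture}, which is AM--GM, gives $\|X\|\le R\|C\|_F$. A sample of $X$ takes a fair coin, to choose between the two distributions, and $O(1)$ queries. Estimating $\E X$ at resolution $M$ gives error at most $R\|C\|_F/M\le\tau/4$.
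\end{proof}

\section{Quantum algorithms}

The quantum algorithms use the same three random vectors, with Fact~\ref{fact:quantum} in place of Fact~\ref{fact:classical}. Access to a labelling now means the oracle $O_\ell:|i,y\rangle\mapsto|i,y\oplus\ell(i)\rangle$.

\begin{theorem}[Quantum $(\eps,\tau)$-$k$-means]\label{thm:quantum}
With quantum access to $V$ and balanced clusters, an iteration of $(\eps,\tau)$-$k$-means can be performed with probability $1-\delta$ using
\[
\tO\left((\sqrt k\,s+\sqrt d\,a_2)\frac{kd}{\eps}\right)\text{ queries if }\tau=0,\qquad
\tO\left((\sqrt k\,s+\sqrt d\,a_1)\frac{kM}{\eps}\right)\text{ queries if }\tau>0.
\]
\end{theorem}

\begin{proof}
As before, we may assume $\theta<1/4$. Run Algorithm~\ref{alg:main} with $m_1=1/(\theta\rho)$ and $m_2=\lceil2\sqrt d\,a/(\eps\rho)\rceil$. For a fixed balanced labelling, Fact~\ref{fact:quantum} gives
\[
|\tilde p_j-p_j|\le\frac1{m_1}\le\theta p_j,\qquad\|\tilde S_j-S_j\|\le\sqrt d\,\|\tilde S_j-S_j\|_\infty\le\frac{\sqrt d\,a}{m_2}\le\frac{\eps\rho}2
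\]
for all $j$, with probability $1-2\delta/3$. This is~\eqref{eq:goal}, so the output is correct.

To evaluate either random vector coherently, we compute the label and, if needed, $Y$, write down the value, and uncompute. The algorithm thus makes
\[
q=\tO(m_1+m_2)=\tO\big((\sqrt k\,s+\sqrt d\,a)\,k/\eps\big)
\]
calls to $O_\ell$. Besides these, it makes $O(qd)$ queries with column sampling and $O(q)$ with entry sampling. For $\tau=0$, reading $v_i$ implements $O_\ell$ exactly with $2d$ queries. For $\tau>0$, apply Lemmas~\ref{lem:quantum} and~\ref{lem:cache} below with $\gamma=(\delta/(9q))^2$. Each call then takes $\tO(M)$ queries, and the output is within total variation distance $\delta/3$ of the output of a run on $\ell^*$.
\end{proof}

\begin{lemma}[Quantum cluster assignment]\label{lem:quantum}
For $\tau>0$ and $\gamma\in(0,1)$, there is a circuit $\sum_i|i\rangle\langle i|\otimes A_i$ that makes $M\polylog(d,k,1/\gamma)$ quantum queries and has the following property. For every $i$, measuring the label register of $A_i|0\rangle$ gives a valid label for $i$ with probability at least $1-\gamma$.
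\end{lemma}

\begin{proof}
If $M\ge d$, read $v_i$ and compute its nearest centroid. Otherwise apply Fact~\ref{fact:quantum} at resolution $M$ to the random vector~\eqref{eq:mixture}, controlled on $i$ and with all measurements deferred. Its sample space consists of the coin and the index $l$, and each of the two unitaries takes $O(1)$ queries. The proof of Lemma~\ref{lem:classical} used only the $\ell_\infty$ error of the estimate, so it applies unchanged.
\end{proof}

\begin{lemma}[Quantum cache]\label{lem:cache}
Let $\ell^*$ be the random valid labelling defined by the circuit of Lemma~\ref{lem:quantum}. The output of any quantum algorithm that makes $q$ calls to $O_{\ell^*}$ can be sampled, within total variation distance $3q\sqrt\gamma$, with $2q$ uses of that circuit or its inverse.
\end{lemma}

\begin{proof}
Give each point $i$ its own workspace $W_i$, initially $|0\rangle$, on which $A_i$ acts. Let $Q_i$ XOR the label held in $W_i$ into the answer register. We answer each call with
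\[
\sum_i|i\rangle\langle i|\otimes A_i^\dagger Q_iA_i=\mathcal A^\dagger Q\mathcal A,\qquad\text{where}\quad\mathcal A=A_1\otimes\dots\otimes A_n,\quad Q=\sum_i|i\rangle\langle i|\otimes Q_i.
\]
(For a controlled call, only $Q$ is controlled.) The identity holds because $A_{i'}$ commutes with $Q_i$ for $i'\ne i$. Its left side takes two uses of the circuit, since swapping $W_i$ to a fixed location and back takes no queries.

The unitary $\mathcal A$ commutes with the algorithm's own gates. Hence $\mathcal A$ and $\mathcal A^\dagger$ cancel between consecutive calls, and the last $\mathcal A^\dagger$ does not affect the output. The output is thus distributed as if we had prepared $\mathcal A|0\rangle$ once and answered every call with $Q$. Since $Q$ uses the workspaces only as controls, we may as well measure them at the start. This draws one label for each point independently, after which $Q$ is the oracle of that labelling.

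It remains to discard invalid labels. The normalised projection of $A_i|0\rangle$ onto the valid labels has inner product at least $\sqrt{1-\gamma}$ with $A_i|0\rangle$, so the two vectors are at distance at most $\sqrt{2\gamma}$. Let $A_i^*$ be $A_i$ followed by the rotation, in the plane of these vectors, that takes $A_i|0\rangle$ to that projection. Then $\|A_i-A_i^*\|\le\sqrt{2\gamma}$. With $A_i^*$ in place of $A_i$, the labelling drawn above is exactly $\ell^*$. The replacement moves the final state by at most $2q\sqrt{2\gamma}\le3q\sqrt\gamma$, which also bounds the total variation distance.
\end{proof}

\begin{remark}[Running times]\label{rem:time}
Charge $O(\log(nd))$ time per query, and $\tO(N)$ further gates per call in Fact~\ref{fact:quantum}, as is done in~\cite{cdlt}. For $\tau=0$, one sample or call takes time $\tO(d(k+\log n))$. The running times are then our query bounds multiplied by $k+\log n$, which recovers both running times in the abstract of~\cite{cdlt}.

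For $\tau>0$, the classical algorithm can apply~\eqref{eq:mixture} to one centroid at a time. A sample then takes time $\tO((k+M^2)\log n)$, matching~\cite{cdlt} when $\tau=O(\sigma R)$. A quantum call takes time $\tO(\min\{M,d\}(k+\log n)+kd)=\tO(M\log n+kd)$, again matching~\cite{cdlt}, if the assignment circuit is treated as an exact oracle as it is there. Lemma~\ref{lem:cache} removes that idealisation at no extra cost in queries, up to logarithms. It addresses $n$ workspaces, however, and we do not claim this last running time for it.
\end{remark}

\section{Lower bounds}

One family of inputs serves for both models. Set $\kappa=2$ for classical algorithms and $\kappa=1$ for quantum ones.

\begin{theorem}\label{thm:lower}
Fix a balanced partition $\cC_1,\dots,\cC_k$ of $[n]$, and let $0<\eps\le\sigma/8$. Suppose that an algorithm makes at most $T$ queries to entries and column norms and, for every $V\in\R^{d\times n}$ with $\|V\|_F=\sigma\sqrt n$, outputs with probability at least $2/3$ vectors satisfying $\|c'_j-\mu_j\|\le\eps$ for all $j$. Then $T=\Omega\big(\min\{(\sigma/\eps)^\kappa kd,\ nd\}\big)$.
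\end{theorem}

\begin{proof}
Define
\[
r=\min\left\{\min_j|\cC_j|,\ \max\left\{1,\left\lfloor\left(\frac{\sigma}{48\eps}\right)^{\kappa}\right\rfloor\right\}\right\},\qquad N=kdr,\qquad\Delta=\frac{8r\eps}{\sigma}.
\]
Since $r=\Omega(\min\{n/k,(\sigma/\eps)^\kappa\})$, it suffices to show $T\ge N/64$. If $r=1$ then $\Delta\le1$, and otherwise $\eps/\sigma\le r^{-1/\kappa}/48$. Hence $\Delta\le\max\{1,\sqrt r/6\}$ in the classical case and $\Delta\le1$ in the quantum case.

\emph{The input.} Let $x=(x_{jlh})$ consist of $N$ independent uniform signs, indexed by $j\in[k]$, $l\in[d]$, $h\in[r]$. For each $h$, place $\lfloor|\cC_j|/r\rfloor$ copies of the vector $\alpha(x_{j1h},\dots,x_{jdh})$ at fixed positions in $\cC_j$, and set the remaining columns to zero. Choose $\alpha>0$ so that $\|V\|_F=\sigma\sqrt n$. As $V$ has at most $nd$ non-zero entries, $\alpha\ge\sigma/\sqrt d$. The column norms do not depend on $x$, and each entry depends on at most one sign.

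Call the $r$ signs with a given $b=(j,l)$ a \emph{block}, and let $z_b(x)$ be their sum. Then
\[
(\mu_j)_l=\lambda_jz_b(x),\qquad\text{where}\quad\lambda_j=\frac{\alpha\lfloor|\cC_j|/r\rfloor}{|\cC_j|}\ge\frac{\sigma}{2r\sqrt d}.
\]
Put $\tilde z_b=(c'_j)_l/\lambda_j$. When the algorithm succeeds, the average of $(\tilde z_b-z_b(x))^2$ over the $kd$ blocks is at most $(2r\eps/\sigma)^2=\Delta^2/16$. In that case at least a $15/16$ fraction of the blocks have error less than $\Delta$. For an independent, uniformly random block $b$, we conclude that
\begin{equation}\label{eq:guess}
\Pr\big[|\tilde z_b-z_b(x)|<\Delta\big]\ge\frac23\cdot\frac{15}{16}=\frac58.
\end{equation}

\emph{Classical algorithms.} Condition on the algorithm's coins and on the answers it received. The output is now fixed, and the unread signs are still independent and uniform. Consider a block with $u\ge r/2$ unread signs. The possible values of its sum are spaced by $2$, and each has probability at most $2^{-u}\binom{u}{\lfloor u/2\rfloor}\le\min\{1/2,1/\sqrt u\}$. At most $\lceil\Delta\rceil$ of them are at distance less than $\Delta$ from $\tilde z_b$. So the event in~\eqref{eq:guess} has probability at most $1/2$ if $\Delta\le1$, and at most $2\Delta/\sqrt u\le\sqrt2/3<1/2$ otherwise. The blocks with fewer than $r/2$ unread signs form at most a $2T/N$ fraction of all blocks. Therefore $5/8\le1/2+2T/N$, that is, $T\ge N/16$.

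\emph{Quantum algorithms.} The matrix of a query has entries of degree at most one in $x$. With measurements deferred, the final state therefore has the form $\psi_x=\sum_{|H|\le T}\hat\psi_H\prod_{t\in H}x_t$, where $H$ ranges over sets of positions in $x$. Let $x'$ be $x$ with one uniformly random sign flipped. Parseval's identity gives $\sum_H\|\hat\psi_H\|^2=1$ and Shi's inequality
\[
\E\|\psi_x-\psi_{x'}\|^2=4\sum_H\frac{|H|}{N}\|\hat\psi_H\|^2\le\frac{4T}{N}.
\]
Let $b$ be the block of the flipped sign. Both $(x,b)$ and $(x',b)$ are uniformly distributed, so~\eqref{eq:guess} applies to each. Since $|z_b(x)-z_b(x')|=2$ and $\Delta\le1$, no value of $\tilde z_b$ is at distance less than $\Delta$ from both sums. On average, the event $|\tilde z_b-z_b(x)|<\Delta$ thus has probability at least $5/8$ in the state $\psi_x$ and at most $3/8$ in the state $\psi_{x'}$. The probabilities of an event in these two states differ by at most $\|\psi_x-\psi_{x'}\|$. Hence $1/4\le\E\|\psi_x-\psi_{x'}\|\le\sqrt{4T/N}$, that is, $T\ge N/64$.
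\end{proof}

Theorems~\ref{thm:classical}, \ref{thm:quantum}, and~\ref{thm:lower} together prove Result~\ref{res:main}.

\begin{remark}[The range of $\eps$]\label{rem:range}
The counting bound used in~\cite{cdlt} requires an error of at most a quarter of the string length, which with the parameters chosen there forces $\eps<\sigma/8$. Some restriction is necessary: by~\eqref{eq:means}, no queries are needed once $\eps\ge\sigma/\sqrt\rho=\Theta(\sqrt k\,\sigma)$.

For $\sigma/8<\eps\le\sqrt k\,\sigma/8$, put all the non-zero columns in the $k'=\lfloor k\sigma^2/(64\eps^2)\rfloor$ smallest clusters. Their root-mean-square column norm is at least $\sigma\sqrt{k/k'}\ge8\eps$, so the proof above gives $T\ge k'd/64=\Omega(\sigma^2kd/\eps^2)$ in both models. The classical bound therefore holds throughout this range, and the quantum bound holds in it as long as $\eps=O(\sigma)$. The quantum bound cannot be extended further in general. When $n=k$, it suffices to read the $k$ norms and then the at most $k\sigma^2/\eps^2$ columns of norm above $\eps$, which takes $o(\sigma kd/\eps)$ queries if $1\ll\eps/\sigma\ll d$.
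\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{ambainis} A.~Ambainis. Quantum search with variable times. \emph{Theory of Computing Systems}, 47:786--807, 2010.

\bibitem{acw} S.~Apers, A.~Cornelissen, and S.~Wang. Randomized and quantum approximate matrix multiplication. arXiv:2510.08509, 2025.

\bibitem{ag} S.~Apers and S.~Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215, 2023.

\bibitem{bbcmw} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf. Quantum lower bounds by polynomials. \emph{Journal of the ACM}, 48(4):778--797, 2001.

\bibitem{chen} T.~Chen, A.~Ray, A.~Seshadri, D.~Herman, B.~Bach, P.~Deshpande, A.~Som, N.~Kumar, and M.~Pistoia. Provably faster randomized and quantum algorithms for $k$-means clustering via uniform sampling. arXiv:2504.20982, 2025.

\bibitem{chia} N.-H.~Chia, A.~Gily\'en, T.~Li, H.-H.~Lin, E.~Tang, and C.~Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. In \emph{STOC}, 2020.

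\bibitem{cdlt} A.~Cornelissen, J.~F.~Doriguello, A.~Luongo, and E.~Tang. Do you know what $q$-means? arXiv:2308.09701.

\bibitem{chj} A.~Cornelissen, Y.~Hamoudi, and S.~Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. In \emph{STOC}, 2022. arXiv:2111.09787.

\bibitem{dkm} P.~Drineas, R.~Kannan, and M.~W.~Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. \emph{SIAM Journal on Computing}, 36(1):132--157, 2006.

\bibitem{dh} C.~D\"urr and P.~H{\o}yer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014, 1996.

\bibitem{hm} Y.~Hamoudi and F.~Magniez. Quantum time-space tradeoff for finding multiple collision pairs. arXiv:2002.08944, 2020.

\bibitem{kllp} I.~Kerenidis, J.~Landman, A.~Luongo, and A.~Prakash. $q$-means: A quantum algorithm for unsupervised machine learning. In \emph{NeurIPS}, 2019.

\bibitem{lloyd} S.~P.~Lloyd. Least squares quantization in PCM. \emph{IEEE Transactions on Information Theory}, 28(2):129--137, 1982.

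\bibitem{nw} A.~Nayak and F.~Wu. The quantum query complexity of approximating the median and related statistics. In \emph{STOC}, 1999.

\bibitem{shi} Y.~Shi. Lower bounds of quantum black-box complexity and degree of approximating polynomials by influence of Boolean variables. \emph{Information Processing Letters}, 75:79--83, 2000. arXiv:quant-ph/9904107.

\bibitem{zhandry} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{CRYPTO}, 2019.

\end{thebibliography}

\end{document}
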